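# The Precise Runtime of Comma Selection on the Time-Linkage OneMax Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng, Zhang, Chen and Yao (GECCO 2021) proved that the $(1,\lambda)$ EA with $\lambda=c\log_{e/(e-1)}n$, $c\ge1$, solves the time-linkage problem OneMax$_{(0,1^n)}$ in $O(n^{3+c}\log n)$ expected evaluations. We give a two-sided formula for this runtime for every $\lambda\ge2$. It is exact up to a factor $1+o(1)$ whenever the runtime is polynomial. For their parameters the runtime is $(1+o(1))\,c\,n^{1+c}\log_{e/(e-1)}n$. The best offspring size lies below their range and gives between $(e^2-o(1))n^2$ and $7.6n^2$ evaluations. The precise analysis extends to any constant number of linked bits. We also prove their conjecture that the $(1+\lambda)$ EA fails with high probability for large offspring sizes, namely for all $\lambda=n^{o(n)}$. Finally, we improve their $O(n^3\log n)$ bound for the compact genetic algorithm to $O(n\log n)$.

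## 1 Introduction

A problem has the *time-linkage* property when earlier solutions enter the objective value of the current one [Bos05]. The runtime theory of such problems began with the benchmark OneMax$_{(0,1^n)}$ of Zheng, Chen and Yao [ZCY21]. To solve it, an algorithm must produce $1^n$ directly after a solution whose first bit is $0$.

Zheng, Zhang, Chen and Yao [ZZCY21] used this problem to show a benefit of non-elitism. Write $b=e/(e-1)$. Their main result is that the $(1,\lambda)$ EA with $\lambda=c\log_b n$, $c\ge1$, needs $O(n^{3+c}\log n)$ expected evaluations. They complemented it with a failure result for the $(1+\lambda)$ EA with $e^e\le\lambda=o(n^{1/3})$, and with an $O(n^{2.5}\mu)$ bound for the compact genetic algorithm (cGA). The true runtimes and the best offspring size remained unknown.

In this work we determine the runtime $T$ of the $(1,\lambda)$ EA. Let $q$ be the probability that no offspring is a copy of its parent, let $a=\frac\lambda n(1-\frac1n)^{n-1}$, and let $\rho=q/a$. We prove for every $\lambda\ge2$ that
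$$
E[T]=\frac{\lambda n}{q}\exp\left(\rho+O\left(\rho q+\frac{\ln n+\log_n\lambda}{n}\right)\right),\tag{1}
$$
see Theorem 9. This improves the bound of [ZZCY21] by a factor of order $n^2$ and matches it from below, including the leading constant. It also shows that the optimal runtime is $\Theta(n^2)$, attained at $\lambda=\log_b(n/\ln n)+O(1)$, and that the polynomial range begins at $\log_b(n/\ln^2n)-O(1)$, see Corollary 10. With $m$ linked bits, a generalization proposed in [ZZCY21], the same offspring sizes give $\Theta(n^{2m})$, see Theorem 11.

Formula (1) has an intuitive explanation. A return to $1^n$ is optimal only if the last zero to be repaired is in position $1$, so about $n$ returns are needed. Near $1^n$, new zeros appear at rate about $q$, and each zero is repaired at rate about $a$. This resembles an infinite-server queue, which is empty for a fraction $e^{-\rho}$ of the time. Hence returns occur at rate about $qe^{-\rho}$.

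We also strengthen the two companion results. The $(1+\lambda)$ EA fails with probability $1-o(1)$ for all $\lambda=n^{o(n)}$, and the exponent $o(n)$ cannot be replaced by $O(n)$, see Theorem 4. The cGA needs only $O(\mu\sqrt n)$ evaluations, see Theorem 15.

Section 2 contains the problem, earlier work and common tools. Sections 3, 4 and 5 treat the $(1+\lambda)$ EA, the $(1,\lambda)$ EA and the cGA. Section 6 concludes.

## 2 Preliminaries

### 2.1 OneMax$_{(0,1^n)}$

Let $|y|$ be the number of ones in $y\in\{0,1\}^n$. For a stored previous solution $x$ and a current solution $y$, the function to be maximized is
$$f(x,y)=|y|-nx_1 .$$
The optimum is attained exactly when $x_1=0$ and $y=1^n$. We use the offline model and the algorithms of [ZZCY21]. The runtime $T$ counts all offspring or samples evaluated up to the end of the generation that finds the optimum.

Throughout, $n$ is sufficiently large. Implicit constants do not depend on $n$, $\lambda$ or $\mu$, and an additive $O$-term may have either sign.

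### 2.2 Literature Review

Later work on time-linkage includes Zheng and Yao [ZY23], who analyzed randomized local search and the $(1+1)$ EA for general weights of the linked bit. Li et al. [LZX+24] gave examples where time-linkage helps. We know of no improvement of the three bounds of [ZZCY21].

On the classic OneMax problem, Jägersküpper and Storch [JS07] located the efficiency threshold of the $(1,\lambda)$ EA at $\lambda=\Theta(\log n)$. Rowe and Sudholt [RS14] proved a runtime of $O(n\log n+n\lambda)$ for $\lambda\ge\log_bn$, and a stretched-exponential lower bound for $\lambda\le(1-\varepsilon)\log_bn$. Bossek and Sudholt [BS23] relaxed the sufficient condition to $\lambda\ge\log_b(Cn/\lambda)$ for a large constant $C$, so the scale $\log_b(n/\ln n)$ already appears in their work. These results concern the first visit to $1^n$, whereas we need the long-run rate of returns.

Doerr [Doe20] surveys the benefits of comma selection. Jorritsma, Lengler and Sudholt [JLS25] give a further positive example, in which the no-copy probability is also a central parameter.

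We use Wald's equation, the additive drift theorem [HY01], and one standard fact [Nor97]. In a finite irreducible Markov chain with stationary distribution $\pi$, a cycle from state $0$ to the next visit of $0$ has expected length $1/\pi(0)$. It contains $\pi(k)/\pi(0)$ visits to $k$ in expectation, counting its start but not its end.

### 2.3 Mutation and the Last Jump

The *level* of a string is its number of zeros. A *mutant* is obtained by flipping each bit independently with probability $1/n$. Put
$$
r=1-\left(1-\tfrac1n\right)^n,\quad q=r^\lambda,\quad a=\tfrac\lambda n\left(1-\tfrac1n\right)^{n-1},\quad \rho=\tfrac qa,\quad \ell=1+\log_n\lambda .
$$
Then $0.63\le r\le0.64$ and $\lambda/(en)\le a\le\lambda/n$. Hence $nq/\lambda\le\rho\le enq/\lambda$.

For a parent on level $k$, let $w(k,i)$ be the probability that one mutant has level at most $i$. Let $P(k,\cdot)$ be the distribution of the smallest level among $\lambda$ independent mutants. Flipping exactly $k-i$ zeros and nothing else suffices to reach level at most $i$, and flipping at least $k-i$ zeros is necessary. So, for $0\le i\le k$,
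$$
\binom ki(n-1)^i\,w(k,0)\le w(k,i)\le\binom ki n^{-(k-i)}.\tag{2}
$$
From $P(k,\le i)=1-(1-w(k,i))^\lambda$ we get
$$
\frac{\lambda w(k,i)}{1+\lambda w(k,i)}\le P(k,\le i)\le\lambda w(k,i),\tag{3}
$$
and therefore
$$
\frac{P(k,\le i)}{P(k,\le i+1)}\le\frac{w(k,i)}{w(k,i+1)}+\lambda w(k,i).\tag{4}
$$

We first collect one-step estimates of the kind used in [RS14].

**Lemma 1.** *For all $\lambda\ge1$, $0\le k\le n$ and $j\ge1$:*

- *(a) $P(k,\ge k+j)\le q^j$, and $P(0,\ge1)=q$.*
- *(b) $P(k,\le k-1)\ge ak/(1+ak)$.*
- *(c) $P(k,\ge k+1)\ge q(1-5ak)$.*
- *(d) $P(k,\le k-1)\le ak+\lambda\binom k2n^{-2}$, and $P(k,\le k-j)\le\lambda\binom kjn^{-j}$.*

*Proof.* (a) Reveal the bits of a mutation in order. After each flip, the probability of a further flip is at most $r$. So a mutant flips at least $j$ bits with probability at most $r^j$, and all $\lambda$ mutants must do so. On level $0$, every flip raises the level.

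(b) A mutant flips one zero and nothing else with probability $ak/\lambda$. Apply (3).

(c) A mutant is worse if some bit flips and no zero flips. This has probability at least $\max\{0,r-k/n\}$. By Bernoulli's inequality, the $\lambda$-th power is at least $q(1-\lambda k/(rn))$. Finally $\lambda/(rn)\le ea/r\le5a$.

(d) An improving mutant either flips one zero and nothing else, or flips at least two zeros. A union bound gives the first claim. The second follows from (2) and (3). ∎

Mutation and selection on OneMax commute with permutations of the positions. If a permutation preserves the initial distribution, it therefore preserves the law of the whole run. We refer to this as *symmetry*. It reduces questions about the first bit to the size of the last jump, which the next lemma controls.

**Lemma 2.** *Run the classic $(1,\lambda)$ EA or $(1+\lambda)$ EA on OneMax from any string. Let $L$ be the level just before the first visit to $1^n$, with $L=0$ if the run starts there. For every integer $K\ge2$,*
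$$
E[L]\le K-1+(2+\rho)\left(\frac1{n-1}+K\lambda n^{-K}\right).
$$
*In particular, $E[L]=O(\ell)$.*

*Proof.* Both algorithms move from level $k$ to level $i<k$ with probability $P(k,i)$. Let $\varepsilon=\frac1{n-1}+K\lambda n^{-K}$. By (2) and (4), for $k\ge K$,
$$
kP(k,0)\le\left(\tfrac1{n-1}+k\lambda n^{-k}\right)P(k,\le1)\le\varepsilon P(k,\le1).
$$
Let $N_k$ be the expected number of generations spent on level $k$ before level $0$ is reached. Then
$$
E[L\,\mathbf 1_{L\ge K}]=\sum_{k\ge K}N_k\,kP(k,0)\le\varepsilon\sum_{k\ge2}N_kP(k,\le1).
$$
The last sum is the expected number of steps from a level at least $2$ to a level at most $1$. The number of such steps exceeds the number of upward steps from level $1$ by at most one.

Since $N_1P(1,0)\le1$, Lemma 1(b) gives $N_1\le1+1/a$. The expected number of upward steps from level $1$ is thus at most $qN_1\le q+\rho$. This proves the inequality. For the last claim, take $K=\lceil\log_n\lambda\rceil+2$ and use $\rho\le en$. ∎

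## 3 Large Offspring Populations Do Not Save the $(1+\lambda)$ EA

### 3.1 $(1+\lambda)$ EA

The algorithm holds a pair $(x,y)$, initially two independent uniform strings. In each generation it creates $\lambda$ mutants of $y$ and picks one, $z$, that maximizes $f(y,z)$, breaking ties uniformly. It replaces $(x,y)$ by $(y,z)$ if $f(y,z)\ge f(x,y)$.

Call $(x_1,y_1)$ the *pattern*. The acceptance rule depends on it as follows.

- In patterns $(0,0)$ and $(1,1)$, $z$ is accepted if and only if $|z|\ge|y|$.
- In pattern $(1,0)$, $z$ is always accepted.
- In pattern $(0,1)$, $z$ is never accepted, so the run is frozen.

In particular, pattern $(1,0)$ occurs in at most one generation. We speak of a *setback* if that generation accepts a string $z$ with $|z|<|y|$.

### 3.2 Convergence Analysis

Couple the run with a run $Z$ of the classic $(1+\lambda)$ EA on OneMax, using the same initial current string, mutations and tie-breaking. The current strings agree until the time-linkage run freezes or has a setback.

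Let $J$ be the level of the current string in the generation with pattern $(1,0)$, and let $J=\infty$ if there is no such generation. We first show that $J$ is rarely small.

**Lemma 3.** $E[1/J]=O((\ln n+\lambda)/n)$.

*Proof.* Fix $1\le K\le n$. Let $S_K$ be the set of positions that are zero in some string of $Z$ of level at most $K$. If $J\le K$, then $1\in S_K$. By symmetry, $\Pr[J\le K]\le E|S_K|/n$.

The size of $S_K$ is at most $K$ plus the number of ones flipped in accepted steps of $Z$ from levels at most $K$. An accepted mutant that flips a one must also flip a zero. On level $k$, a mutant flips some zero with probability at most $k/n$, and independently it flips at most one of the ones in expectation. So a generation on level $k$ contributes at most $\lambda k/n$ in expectation.

By Lemma 1(b), $Z$ spends at most $1+en/(\lambda k)$ expected generations on level $k\ge1$. Hence $E|S_K|\le4K+\lambda K^2/n$, and
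$$
E[1/J]\le\frac1n+\sum_{K=1}^{n-1}\frac{\Pr[J\le K]}{K(K+1)}=O\left(\frac{\ln n+\lambda}n\right).\qquad∎
$$

We can now settle the conjecture stated at the end of Section 3 of [ZZCY21].

**Theorem 4.** *For every $\lambda\ge1$, the $(1+\lambda)$ EA ever finds the optimum of OneMax$_{(0,1^n)}$ with probability*
$$
O\left(\frac{1+\log_n\lambda+q\ln n}{n}\right).
$$
*This is $o(1)$ for all $\lambda=n^{o(n)}$. If $\lambda\ge n^{(1/2+\varepsilon)n}$ for a constant $\varepsilon>0$, the probability is at least $1/2-o(1)$.*

*Proof.* The initial pair is optimal with probability at most $2^{-n}$. Any other success without a setback requires the first bit of $Z$ to be zero just before $Z$ first reaches $1^n$. By symmetry and Lemma 2, this has probability $E[L]/n=O(\ell/n)$.

In the generation with pattern $(1,0)$, a setback has conditional probability at most $q$. It leads either to a frozen non-optimal pair, or to pattern $(0,0)$ on some level $d>J$. In the latter case the algorithm behaves like a classic run from the new string until its first bit becomes one. Success requires position $1$ to be among the $L$ last zeros of that classic run. By symmetry among the $d$ zero positions, this has probability at most $E[L]/d=O(\ell/J)$.

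By Lemma 3, success after a setback therefore has probability $O(q\ell(\ln n+\lambda)/n)$. Since $\ell\ln n=\ln n+\ln\lambda$ and $q\lambda=O(1)$, this is $O((\ell+q\ln n)/n)$.

For the last claim, with probability $1/2-o(1)$ the initial current string has first bit zero and level at most $(1+\varepsilon)n/2$. Each mutant then equals $1^n$ with probability at least $n^{-(1+\varepsilon)n/2}/e$. By (3), the first generation finds the optimum with probability $1-o(1)$. ∎

## 4 How Much Comma Selection Helps

### 4.1 $(1,\lambda)$ EA

The algorithm starts with independent uniform strings $X^0,X^1$. In generation $g\ge1$ it creates $\lambda$ mutants of $X^g$. It takes as $X^{g+1}$ a mutant maximizing $f(X^g,\cdot)$, breaking ties uniformly. Let $\tau$ be the first $g\ge1$ with $X^{g-1}_1=0$ and $X^g=1^n$. Then $T=\lambda(\tau-1)$. We assume $\lambda\ge2$, since there is no selection for $\lambda=1$.

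All mutants of one generation receive the same penalty. Hence, as already exploited in [ZZCY21], $(X^g)_{g\ge1}$ is a run of the classic $(1,\lambda)$ EA on OneMax. We let it run forever. Its levels $D_g$ form a Markov chain with transition matrix $P$. All entries of $P$ are positive, so there is a unique stationary distribution $\pi$.

### 4.2 Runtime Analysis

Let $H$ be the first $g\ge1$ with $D_g=0$, and let $s=\Pr[\tau=H]$. After time $H$, the visits to $1^n$ cut the run into independent, identically distributed *cycles*. A step from $1^n$ to itself is a cycle of length one. The *last level* of a cycle is the level just before its end. Let $\kappa\ge1$ be the expected last level, conditional on the cycle leaving level $0$.

We begin with an exact identity.

**Lemma 5.** *We have $E[\tau]=E[H]+(1-s)/R$, where*
$$
R=\sum_{k}\pi(k)P(k,0)\frac kn=\frac{\pi(0)\,q\,\kappa}{n}.
$$

*Proof.* A cycle visits level $k$ an expected $\pi(k)/\pi(0)$ times. So its last level is $k$ with probability $\pi(k)P(k,0)/\pi(0)$. A cycle leaves level $0$ with probability $q$, so its expected last level is $q\kappa$. This shows that the two expressions for $R$ agree.

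Given last level $k$, the cycle ends in the optimum with probability $k/n$, by symmetry. Each cycle is therefore successful with probability $R/\pi(0)$. The index of the first successful cycle is a stopping time, and cycles have mean length $1/\pi(0)$. By Wald's equation, the expected time until the end of that cycle is $1/R$. This time is needed exactly when $\tau\ne H$, an event independent of the cycles. ∎

The main task is to show that $\pi(0)$ is close to $e^{-\rho}$. One direction follows from a potential function adapted to Lemma 1. Since $\lambda\ge2$, we have $q\le0.41$, and $\tilde q:=q/(1-q)\le0.7$. Put
$$
U=(1-\tilde q)^{-(1+1/a)},\qquad\text{so that}\qquad \ln U=(\rho+q)(1+O(q)).\tag{5}
$$

**Lemma 6.** *We have $1/\pi(0)\le U$ and $E[H]-1\le U\,(n+(1+\ln n)/a)$.*

*Proof.* Define $\delta_{n+1}=0$ and
$$
\delta_k=\left(1+\frac1{ak}\right)(1+\tilde q\,\delta_{k+1}),\qquad k=n,\dots,1 .
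$$
Backward induction shows $\delta_1\ge\dots\ge\delta_{n+1}$. Let $V(k)=\delta_1+\dots+\delta_k$, with $V(0)=0$.

By Lemma 1(a), upward steps from any level $k\ge0$ increase $V$ in expectation by
$$
\sum_{j=1}^{n-k}P(k,\ge k+j)\,\delta_{k+j}\le\tilde q\,\delta_{k+1}.
$$
By Lemma 1(b), downward steps from a level $k\ge1$ decrease $V$ in expectation by at least $\delta_k\,ak/(1+ak)=1+\tilde q\delta_{k+1}$. The net drift is at least $1$, so the expected time to reach level $0$ from level $k$ is at most $V(k)$.

Applying the bound for upward steps with $k=0$, the expected return time satisfies $1/\pi(0)\le1+\tilde q\delta_1$. Unrolling the recursion and using the binomial series gives
$$
1+\tilde q\delta_1=\sum_{j=0}^n\tilde q^{\,j}\prod_{i=1}^j\frac{i+1/a}{i}\le U .
$$
By monotonicity, $\delta_k\le(1+1/(ak))U$ for all $k$. Summing over $k$ bounds $V(n)$, and $E[H]-1\le V(n)$. ∎

For the other direction we use the generating function of $\pi$. This handles jumps of all sizes at once.

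**Lemma 7.** *We have $\ln(1/\pi(0))\ge\rho/(1+15q)$.*

*Proof.* Let $G(z)=\sum_k\pi(k)z^k$. For $0\le z<1$ and integers $d,k\ge0$,
$$
\frac{z^d-z^k}{1-z}=\sum_{j=1}^k\mathbf 1_{d\le k-j}\,z^{k-j}-\sum_{j\ge1}\mathbf 1_{d\ge k+j}\,z^{k+j-1}.
$$
Draw $k$ from $\pi$ and then $d$ from $P(k,\cdot)$. By stationarity the left side has mean zero, so
$$
\sum_k\pi(k)\sum_{j\ge1}P(k,\ge k+j)z^{k+j-1}=\sum_k\pi(k)\sum_{j=1}^kP(k,\le k-j)z^{k-j}.\tag{6}
$$
Keeping only $j=1$ and using Lemma 1(c), the left side of (6) is at least $qG(z)-5qaG'(z)$. By Lemma 1(d) and $z\le1$, the right side is at most
$$
aG'(z)+2\lambda\sum_{j\ge2}n^{-j}\frac{G^{(j)}(z)}{j!}.
$$

Let $h=1/\lfloor n/6\rfloor$, so $6/n\le h\le7/n$. For $j\ge2$ we have $2\lambda n^{-j}\le2ea\,n^{-(j-1)}\le ah^{j-1}$. All derivatives of the polynomial $G$ are non-negative at $z$. Taylor's formula now yields
$$
qG(z)\le a(1+5q)\sum_{j\ge1}h^{j-1}\frac{G^{(j)}(z)}{j!}=a(1+5q)\,\frac{G(z+h)-G(z)}h .
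$$
Thus $G(z+h)\ge(1+h\rho')G(z)$, where $\rho'=\rho/(1+5q)$.

Apply this for $z=0,h,\dots,1-h$, and note that $G(0)=\pi(0)$ and $G(1)=1$. With $\ln(1+x)\ge x/(1+x)$ we obtain
$$
\ln\frac1{\pi(0)}\ge\frac{\ln(1+h\rho')}{h}\ge\frac{\rho}{1+5q+h\rho}.
$$
Finally, $h\rho\le7eq/\lambda\le10q$. ∎

It remains to bound the two correction factors in Lemma 5.

**Lemma 8.** *We have $\kappa=1+O((1+\rho)/n)$, $s=O(\ell/n)$ and $s\le2/3$.*

*Proof.* For $\lambda\le n$, the bound on $\kappa$ is Lemma 2 with $K=2$, applied after the first step of the cycle.

Let $\lambda>n$, and condition on the cycle leaving level $0$. Its first step reaches a level at least $2$ with probability at most $q^2/q=q$. From level $1$, the probability of an upward step before reaching level $0$ is at most $q+\rho$, as in the proof of Lemma 2. Hence $\kappa\le1+n(2q+\rho)\le1+5nq=1+O(1/n)$.

By symmetry and Lemma 2, $s\le2^{-n}+E[L]/n=O(\ell/n)$. This is $o(1)$ if $\lambda\le n^3$. If $\lambda>n^3$, Lemma 1(b) shows that a step from a positive level fails to improve with probability at most $e/n^2$. With probability at least $1-e/n$, all steps before $H$ then improve, and so $L\le D_1$. Since $E[D_1]=n/2$, we get $s\le1/2+o(1)$. ∎

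We can now prove the main result.

**Theorem 9.** *For every $\lambda\ge2$, the runtime of the $(1,\lambda)$ EA on OneMax$_{(0,1^n)}$ satisfies*
$$
E[T]=\frac{\lambda n}{q}\exp\left(\rho+O\left(\rho q+\frac{\ln n+\log_n\lambda}{n}\right)\right).
$$
*Moreover, there is an absolute constant $C$ such that*
$$
\frac1C\,\frac{\lambda n}q\,e^{\rho/8}\le E[T]\le C\,\frac{\lambda n}q\,e^{C\rho}.\tag{7}
$$

*Proof.* Let $\gamma=q+\rho(1+\ln n)/n$. Lemma 6 gives $E[H]-1\le\gamma\,nU/q$. Lemmas 5, 6 and 7 then yield
$$
\frac{1-s}{\kappa}\exp\left(\frac{\rho}{1+15q}\right)\le\frac{q\,E[T]}{\lambda n}\le(1+\gamma)U.\tag{8}
$$
By Lemma 8 and $\rho\le en$, we have $(1-s)/\kappa=\Omega(1)$. Also $1+15q\le8$ and $\gamma\le1+\rho$. Together with (5), this proves (7).

Taking logarithms in (8) and using (5) and Lemma 8,
$$
\ln\frac{qE[T]}{\lambda n}=\rho+O(\rho q+\gamma+\ell/n).
$$
It remains to absorb $\gamma$. If $q\le(\ln n)/n$, then $\lambda\ge\ln n$, so $\rho\le e$ and $\gamma=O((\ln n)/n)$. If $q>(\ln n)/n$, then $\lambda\le3\ln n$, so $\rho\ge1/3$ and $\gamma=O(\rho q)$. ∎

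The next statement makes the dependence on $\lambda$ explicit.

**Corollary 10.** *Let $\lambda=\lambda(n)\ge2$ and $\rho_0=en/(\lambda b^{\lambda})$.*

- *(a) If $\frac12\log_bn\le\lambda=o(n)$, then*
$$E[T]=(1+o(1))\,\lambda n\,b^\lambda e^{\rho_0}=(1+o(1))\,en^2\,\frac{e^{\rho_0}}{\rho_0}.$$
- *(b) If $\lambda=c\log_bn$ with $1\le c=O(1)$, then $E[T]=(1+o(1))\,c\,n^{1+c}\log_bn$.*
- *(c) $E[T]$ is polynomially bounded if and only if $\log_b(n/\ln^2n)-O(1)\le\lambda=O(\log n)$.*
- *(d) $E[T]=O(n^2)$ if and only if $\lambda=\log_b(n/\ln n)+O(1)$. Moreover,*
$$(e^2-o(1))\,n^2\le\min_{\lambda\ge2}E[T]\le7.6\,n^2 .$$

*Proof.* For $\lambda=o(n)$ we have $q=b^{-\lambda}(1+O(\lambda/n))$, and hence $\rho=\rho_0(1+O(\lambda/n))=\rho_0+O(b^{-\lambda})$. In the range of (a), also $\rho q=O(nb^{-2\lambda}/\lambda)=o(1)$. So (a) follows from Theorem 9. Part (b) is a special case in which $\rho_0=o(1)$.

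By (7), $E[T]$ is polynomially bounded if and only if $\lambda=O(\log n)$ and $\rho=O(\log n)$. Since $\lambda n/q=\Theta(n^2/\rho)$, (7) also shows that $E[T]=O(n^2)$ if and only if $\rho=\Theta(1)$.

Raising $\lambda$ by one divides $\rho$ by at least $1/r>1.5$. Moreover, $\rho=\Theta(\ln n)$ at $\lambda=\log_b(n/\ln^2n)+O(1)$, and $\rho=\Theta(1)$ at $\lambda=\log_b(n/\ln n)+O(1)$. This proves both characterizations.

The minimum is therefore attained in the range of (a), and $e^x/x\ge e$ gives its lower bound. Near the minimum, consecutive values of $\rho_0$ have ratio $b+o(1)<1.25/0.785$. So some integer $\lambda$ has $\rho_0\in[0.785,1.25]$. On this interval $e^{1+x}/x<7.595$. ∎

Thus the optimal offspring size is about $\log_b\ln n$ below $\log_bn$. The informal remark in [ZZCY21] that $\lambda<\log_bn$ leads to exponential runtime does not hold this close to the threshold. For $\lambda\to\infty$ with $\lambda\le(1-\varepsilon)\log_bn$, Theorem 9 gives $\ln E[T]=(1+o(1))\rho_0$.

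### 4.3 Several Linked Bits

For a constant $m\ge1$, let
$$f_m(x,y)=|y|-n(x_1+\dots+x_m).$$
The optimum requires $x_1=\dots=x_m=0$ and $y=1^n$. The algorithm performs the same run as before, but the last jump must now repair $m$ prescribed positions. Implicit constants in this subsection may depend on $m$.

**Theorem 11.** *If $\frac12\log_bn\le\lambda=o(n)$, the expected runtime of the $(1,\lambda)$ EA on $f_m$ is*
$$(1+o(1))\,e\,n^{2m}\,\frac{e^{\rho}}{\rho^{m}}.$$
*In particular, it is $\Theta(n^{2m})$ for $\lambda=\log_b(n/\ln n)+O(1)$.*

*Proof.* Write $\sim$ for equality up to a factor $1+o(1)$. In this range $a$, $q$, $\rho q$ and $\gamma$ are all $o(1)$. So $\pi(0)\sim e^{-\rho}$ and $\lambda(E[H]-1)=o(n^2e^\rho/\rho)$. The latter term is negligible because $n^2/\rho\ge1$.

The proof of Lemma 5 applies with $s$ replaced by some $s_m\le s=o(1)$, and with $R$ replaced by
$$
R_m=\binom nm^{-1}\sum_{k\ge m}\pi(k)P(k,0)\binom km .
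$$
It therefore suffices to show $R_m\sim\lambda\pi(0)\rho^m/(en^{2m})$.

*The first stationary probabilities.* By stationarity, the flows across a cut are equal:
$$
F_k:=\sum_{j<k}\pi(j)P(j,\ge k)=\sum_{j\ge k}\pi(j)P(j,\le k-1).
$$
We show by induction on $k=1,\dots,m+1$ that $F_k\sim q\pi(k-1)$ and $\pi(k)\sim\rho\,\pi(k-1)/k$.

In the first sum, the term $j=k-1$ is $\sim q\pi(k-1)$ by Lemma 1(a) and (c). By the induction hypothesis, each earlier term is at most $\pi(j)q^{k-j}=O(q\pi(k-1)a^{k-1-j})$. So $F_k\sim q\pi(k-1)$. The same estimates give $F_{k+1}\le q\pi(k)+O(qF_k)$.

For the second sum, let $j>k$. Consider a mutation from level $j$ that flips $A$ zeros and $B$ ones and reaches a level at most $k-1$. Then $j-A\le k-1$. The outcome $(A-1,B)$ reaches a level at most $k$, and
$$
\frac{\Pr[(A,B)]}{\Pr[(A-1,B)]}=\frac{j-A+1}{A(n-1)}\le\frac k{n-1}.
$$
Hence $w(j,k-1)/w(j,k)\le k/(n-1)$. By (2), $w(j,k-1)=O(n^{-2})$ uniformly in $j>k$. So (4) gives $P(j,\le k-1)=O(1/n)\,P(j,\le k)$.

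With Lemma 1(b) and (d) for the term $j=k$, it follows that
$$
F_k=(1+o(1))\,ak\,\pi(k)+O(F_{k+1}/n).
$$
Inserting the bound on $F_{k+1}$ and using $q/n=o(a)$, we get $F_k\sim ak\pi(k)$. This completes the induction. In particular, $\pi(m)\sim\pi(0)\rho^m/m!$.

*The sum in $R_m$.* The term $k=m$ is $\sim\pi(m)\lambda/(en^m)$. For $k>m$, (2) gives $\lambda w(k,m)=O(\lambda/n)=o(1)$. By (2) and (3),
$$
\binom kmP(k,0)\le\frac{\lambda w(k,m)}{(n-1)^m}\le\frac{2P(k,\le m)}{(n-1)^m}.
$$
So the terms $k>m$ total $O(n^{-m}F_{m+1})=O(n^{-m}q\pi(m))$, which is negligible. Dividing by $\binom nm\sim n^m/m!$ proves the claim. ∎

### 4.4 A Note on the Mutation Rate

For one linked bit, the order $n^2$ cannot be improved by tuning the mutation rate either.

**Theorem 12.** *For every $\lambda$ and every static mutation rate $p\in(0,1/2]$, the $(1,\lambda)$ EA needs $\Omega(n^2)$ expected evaluations on OneMax$_{(0,1^n)}$.*

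*Proof.* For $1\le k\le n/2$ we have $kp^k(1-p)^{n-k}\le k/\binom nk\le1/(n-1)$. For $k>n/2$ the same expression is at most $n2^{-n}\le1/(n-1)$.

Given $D_g=k$, the first bit of $X^g$ is zero with probability $k/n$, by symmetry. So each generation finds the optimum with unconditional probability at most $\lambda/(n(n-1))$. Hence $\Pr[T\le t]\le2^{-n}+t/(n(n-1))$. Take $t=n(n-1)/2$. ∎

## 5 The cGA Is Provably Faster

### 5.1 The cGA

The cGA starts with the frequency vector $p^0=(\frac12,\dots,\frac12)$ and a uniform string $X^0$. In generation $g\ge1$ it draws two independent strings, in which bit $i$ is one with probability $p^{g-1}_i$, independently of the other bits. The winner $X^g$ is the sample with the larger value of $f(X^{g-1},\cdot)$, and the first sample wins ties. The vector $p^g$ is obtained by adding $(\text{winner}-\text{loser})/\mu$ and clipping each entry to $[1/n,1-1/n]$.

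We define $\tau$ as in Section 4, so $T=2\tau$. The frequencies evolve exactly as on OneMax.

### 5.2 Runtime Analysis

Write $y_i=1-p_i$ and $Y=\sum_iy_i\in[1,n]$. Let $\xi_i$ be the loser's $i$-th bit minus the winner's. Before clipping, $y_i$ changes by $\xi_i/\mu$. Also
$$v_i:=\Pr[\xi_i\ne0]=2y_i(1-y_i)\ge1/n.$$
The following estimate is essentially due to Neumann, Sudholt and Witt [NSW10, SW19]. We include its short proof.

**Lemma 13.** $E[\xi_i]\le-v_i/(9\sqrt Y)$.

*Proof.* Let $S$ be the number of ones outside position $i$ in the first sample minus that in the second. If $S\in\{-1,0\}$ and the $i$-th bits differ, the sample with the one wins. For all other values of $S$, the winner does not depend on bit $i$. Thus $E[\xi_i]\le-v_i\Pr[S=0]$.

The two counts are independent and identically distributed, with variance at most $Y$. By Chebyshev's inequality, a set of at most $4\sqrt Y+1\le5\sqrt Y$ integers carries at least $3/4$ of their distribution. By Cauchy–Schwarz, $\Pr[S=0]\ge(3/4)^2/(5\sqrt Y)\ge1/(9\sqrt Y)$. ∎

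Call a frequency vector *good* if $Y\le Y_0:=54^2$ and $y_i\le2/3$ for all $i$. On OneMax it suffices to reach such a vector a constant number of times, but here we need order $n$ visits. The analysis in [ZZCY21] pays for a full optimization after each failed attempt. We avoid this with one potential that is valid in every state.

Let $\eta=1/(18\sqrt n)$, and let $N$ be the number of indices $i$ with $y_i\notin\frac1n+\frac1\mu\mathbb Z$. Define
$$
\Phi=\Psi+n^4W,\qquad\Psi=\mu\sqrt Y+N,\qquad W=\sum_ie^{\eta\mu(y_i-2/3)} .
$$
The square root corresponds to the variable drift argument of [SW19], and $W$ is a standard exponential potential [Haj82]. The term $N$ removes the need for a divisibility assumption on $\mu$. Primes denote values after one generation.

**Lemma 14.** *If $\mu\ge648\sqrt n\ln n$, then for every frequency vector $p$,*
$$E[\Phi'-\Phi]\le-\tfrac1{60}+\mathbf 1_{p\text{ is good}}.$$

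*Proof.* Lemma 13 gives $E[\xi_i]\le-2\eta v_i$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$E[e^{\eta\xi_i}]\le1-\eta^2v_i\le1-\eta^2/n.$$
Clipping $y_i$ at $1-1/n$ only lowers $W$. Clipping it at $1/n$ yields a term of at most $e^{-\eta\mu/2}\le n^{-18}$. Hence
$$
n^4E[W'-W]\le-\frac{n^2}{324}W+n^{-13}.\tag{9}
$$
By concavity of the square root,
$$
\Psi'-\Psi\le\sum_i\frac{\mu(y_i'-y_i)}{2\sqrt Y}+N'-N\le2n.\tag{10}
$$
If some $y_i>2/3$, then $W\ge1$, and the claim follows from (9) and (10).

Now suppose that all $y_i\le2/3$, so that no $y_i$ is clipped from above. Consider the contribution of index $i$ to the middle expression in (10).

- If $y_i$ is not clipped, the contribution is $\xi_i/(2\sqrt Y)$.
- If $y_i$ is clipped and was counted in $N$, then $y_i$ decreases and is no longer counted. The contribution is at most $-1\le\xi_i/(2\sqrt Y)$.
- If $y_i$ is clipped and was not counted in $N$, then $y_i=1/n$ and $\xi_i=-1$. The contribution is $(\xi_i+1)/(2\sqrt Y)$. This case has probability at most $v_i\le2/n$.

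Since $\sum_iv_i\ge2Y/3$, Lemma 13 gives
$$
E[\Psi'-\Psi]\le\frac{1}{2\sqrt Y}\left(2-\frac{2Y/3}{9\sqrt Y}\right)=\frac1{\sqrt Y}-\frac1{27}.
$$
This is at most $-1/54$ if $Y>Y_0$, and at most $1-1/27$ otherwise. Adding (9) proves the claim. ∎

**Theorem 15.** *For every $\mu\ge648\sqrt n\ln n$, the cGA solves OneMax$_{(0,1^n)}$ in $O(\mu\sqrt n)$ expected evaluations. If in addition $\mu=O(\sqrt n\ln n)$, this is $O(n\log n)$.*

*Proof.* Suppose that $p^g$ is good. We use $1-y\ge e^{-2y}$ for $0\le y\le3/4$.

In generation $g+1$, the first sample is $01^{n-1}$ with probability at least $e^{-2Y_0}/n$. Independently, the second sample differs from $1^n$ with probability at least $1-(1-1/n)^n\ge1/2$. If both events occur, then $X^{g+1}=01^{n-1}$, and only $y_1$ can increase. Afterwards $Y\le Y_0+1$ and all $y_i\le3/4$. So $X^{g+2}=1^n$ with probability at least $e^{-2(Y_0+1)}$.

Hence there is a constant $\delta>0$ such that
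$$
\frac\delta n\sum_{g\ge0}\Pr[\tau>g,\ p^g\text{ is good}]\le\sum_{g\ge0}\Pr[g<\tau\le g+2]\le2 .
$$
Sum the inequality of Lemma 14 over $g<\min\{\tau,t\}$. Since $\Phi\ge0$,
$$
\tfrac1{60}E[\min\{\tau,t\}]\le\Phi(p^0)+2n/\delta .
$$
Finally, $\Phi(p^0)\le\mu\sqrt n+n+n^5e^{-\eta\mu/6}=O(\mu\sqrt n)$. Let $t\to\infty$. ∎

### 5.3 Some Notes

Sudholt and Witt [SW19] proved that the cGA with polynomial $\mu$ needs $\Omega(\mu\sqrt n+n\log n)$ expected evaluations to sample $1^n$ on OneMax, under the usual convention that $1/2-1/n$ is a multiple of $1/\mu$. The time-linkage optimum requires sampling $1^n$, so Theorem 15 is tight for these $\mu$.

Together with Theorem 12, Theorem 15 shows that the tuned cGA is faster than every $(1,\lambda)$ EA with a static mutation rate at most $1/2$ by a factor $\Omega(n/\log n)$. In [ZZCY21], the advantage of the cGA was supported by experiments and by a comparison of upper bounds.

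The results of Sections 4 and 5 remain true if the weight $-n$ is replaced by any negative weight, as in [ZY23]. This changes neither the runs of the two algorithms nor the optimum.

## 6 Conclusion and Outlook

We determined the expected runtime of the $(1,\lambda)$ EA on OneMax$_{(0,1^n)}$ up to a factor $1+o(1)$ in a range of $\lambda$ that contains the whole polynomial regime. The best runtime is $\Theta(n^2)$, and we obtained an equally precise formula for any constant number of linked bits. The cGA solves the problem in $O(n\log n)$ evaluations, while the $(1+\lambda)$ EA fails with high probability for all $\lambda=n^{o(n)}$.

Some questions remain. Well below $\frac12\log_bn$, our formula determines only the leading term of $\ln E[T]$, and for constant $\lambda$ only its order $\Theta(n)$. We have not proved a matching lower bound on the success probability in Theorem 4. A natural next model is one in which the history changes the ranking of the offspring, since the search then no longer follows a OneMax run.
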